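# Optimal block preconditioning of the model Poisson control problem with a prescribed set of solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many PDE solves a block preconditioned iteration needs for the model distributed Poisson control problem. The methods considered build their iterates from the right-hand side by products and solves with the mass matrix $M$ and the stiffness matrix $K$, with arbitrary scalar coefficients. Take $\mathbf Q_1$ elements on a fine uniform grid of width $h$ in the unit square or cube ($d=2,3$), a regularization parameter $h^4\le\beta\le h^\gamma$ with any fixed $\gamma>0$, and a small fixed tolerance. Then the least number of operations with $K$ has the exact order $\min\{\beta^{-d/(4d+4)},\beta^{1/4}h^{-1}\}$, so no such method is robust in $\beta$. We also find the exact order when solves with $K+\sigma M$ are allowed for any prescribed set of shifts $\sigma\ge0$. In exact arithmetic, GMRES with a new preconditioner attains this order in every case. For $h^2\le\beta\le h^\gamma$ the results extend to convex polygons and polyhedra under a generic condition on the eigenvalue gaps.

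## 1 Introduction

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded polygon or polyhedron. The distributed control problem with desired state $u_*$ and regularization parameter $\beta>0$ is

$$
\min_{u,f}\ \tfrac12\|u-u_*\|_{L^2(\Omega)}^2+\beta\|f\|_{L^2(\Omega)}^2
\qquad\text{s.t.}\quad -\Delta u=f\ \text{ in }\Omega,\quad u=g\ \text{ on }\partial\Omega .
$$

We discretize it by conforming $\mathbf P_1$ or $\mathbf Q_1$ elements on a shape regular, quasi-uniform mesh of width $h$. As in [22], the optimality conditions are

$$
\mathcal A\mathbf x=\begin{pmatrix}2\beta M&0&-M\\0&M&K\\-M&K&0\end{pmatrix}
\begin{pmatrix}\mathbf f\\ \mathbf u\\ \lambda\end{pmatrix}
=\begin{pmatrix}0\\ \mathbf b\\ \mathbf d\end{pmatrix}=\mathbf g, \tag{1}
$$

where $M,K\in\mathbb R^{m\times m}$ are symmetric positive definite. By the *model problem* we mean $\Omega=(0,1)^d$ with $\mathbf Q_1$ elements on the uniform grid.

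Rees, Dollar and Wathen [22] and Bai [2] introduced, respectively, the preconditioners

$$
\mathcal P_D=\begin{pmatrix}2\beta M&0&0\\0&M&0\\0&0&KM^{-1}K\end{pmatrix},\qquad
\mathcal P_{BCD}=\begin{pmatrix}0&0&-M\\0&M&0\\-M&0&0\end{pmatrix}.
$$

Other arrangements of the blocks were given by Rees and Stoll [23], Zhang and Huang [27], and Ke and Ma [14]. These are designed either for moderate or for very small $\beta$. Mirchi and Salkuyeh [17] proposed

$$
\mathcal P_{MS}=\begin{pmatrix}0&K&0\\0&M&K\\-M&K&0\end{pmatrix}
$$

and reported small iteration counts for all tested $\beta$.

As observed in [17], all these preconditioners require solves only with $M$ and $K$. One solver for the state equation therefore serves for every $\beta$. The provably robust preconditioners of Schöberl and Zulehner [24] and of Pearson and Wathen [21] instead require a solver for $K+\sigma M$ with $\sigma$ of order $\beta^{-1/2}$. For $\beta\approx h^4$, mass matrices suffice [15]. This leaves two questions. Can some arrangement of $M$ and $K$ alone be robust? If not, how good is the best one?

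We answer both for the model problem, and for any set $S\subset[0,\infty)$ of available shifts with $0\in S$. For a tolerance $\varepsilon$, put

$$
\tau=\sqrt{2\beta},\qquad \omega=(2\beta)^{-1/4},\qquad \ell=\log\frac1\varepsilon,\qquad
\Gamma_S=\inf_{0<\sigma\in S}\max\Big\{\frac{\sqrt\sigma}{\omega},\frac{\omega}{\sqrt\sigma}\Big\},
$$

with $\Gamma_{\{0\}}=\infty$. Suppose that $h$ is small, $h^4\le\beta\le h^\gamma$, and $\ell$ lies between a large constant and $\log^2h$. We prove that the least number of products with $K$ and solves with $K+\sigma M$, $\sigma\in S$, is, up to constant factors,

$$
N_*=\min\Big\{(\omega\ell)^{\frac d{d+1}},\ \frac{\ell}{\omega h},\ \Gamma_S\,\ell\Big\}. \tag{2}
$$

In this range, at a fixed tolerance, the count stays bounded only if $\beta$ is of order $h^4$ or a shift of order $\beta^{-1/2}$ is available. The lower bound covers every Krylov method with every block preconditioner assembled from these operations and $M^{\pm1}$. It does not cover methods that use coarse grids or individual matrix entries. The order (2) is attained by a new preconditioner that needs as many solves per step as $\mathcal P_{MS}$.

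The upper bound uses the outlier argument of Axelsson and Lindskog [1]. Its effect on power-law spectra goes back to Nemirovskii and Polyak [20]; see [10] for recent bounds in terms of Laplace eigenvalues. The square-root gain of our real preconditioner has a counterpart in Krylov methods for complex shifted Hermitian matrices [11].

The main contribution is the lower bound. Those of Nemirovsky [19], Velikanov and Yarotsky [26], Dereziński, Epperly and Meyer [8], and Shamir [25] use matrices constructed to be difficult, and allow products but not solves. For prescribed spectra, potential theory describes polynomial and rational Krylov methods [3, 4, 5]. There, sharpness is established in the $k$th-root sense, which gives no lower bound at a fixed tolerance. Here the matrices are the given finite element matrices, products and solves may be mixed freely, and the tolerance may be fixed.

Section 2 introduces the preconditioner and Section 3 proves its optimality. Section 4 compares it with $\mathcal P_{MS}$, and Section 5 concludes.

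## 2 The new preconditioner

We work in exact arithmetic. Positive constants $c,C$ may depend on $\Omega$ and on the regularity of the mesh, but not on $h,\beta,\varepsilon$ or $S$. Let $L=M^{-1}K$ and $T=\tau L$. By the min-max principle, Weyl's law and the inverse inequality [7, 9], the eigenvalues $\mu_1\le\dots\le\mu_m$ of $L$ satisfy

$$
cj^{2/d}\le\mu_j\le Ch^{-2}. \tag{3}
$$

Errors are measured in the norm suggested by the cost functional, and residuals in its dual:

$$
\|\mathbf x\|_\beta^2=\tau^2\|\mathbf f\|_M^2+\|\mathbf u\|_M^2+\tau^{-2}\|\lambda\|_M^2,\qquad
\|\mathbf r\|_*^2=\tau^{-2}\|r_1\|_{M^{-1}}^2+\|r_2\|_{M^{-1}}^2+\tau^2\|r_3\|_{M^{-1}}^2 .
$$

Let $H$ be either $K+\sigma M$ with $\sigma\ge0$, or $\tau^{-1}M$. The new preconditioner is

$$
\mathcal P_H=\begin{pmatrix}2\beta M&0&-M\\0&3\tau H&H\\-M&2H&\frac1{2\beta}M\end{pmatrix}.
$$

**Lemma 1.** *The matrix $\mathcal P_H$ is nonsingular, and applying its inverse takes two solves with $H$ and one with $M$.*

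*Proof.* In the system $\mathcal P_H(x;y;z)=(r_1;r_2;r_3)$, add $1/(2\beta)$ times the first row to the third. With $w=\frac12\big(r_3+r_1/(2\beta)\big)$, the system is equivalent to the following steps.

1. Solve $Hy=w$.
2. Solve $Hz=r_2-3\tau w$.
3. Set $x=(z+M^{-1}r_1)/(2\beta)$. ∎

Write $\tau H=M\chi(T)$, so that $\chi(t)=t+\tau\sigma$ or $\chi(t)=1$.

**Theorem 1.** *The eigenvalues of $\mathcal A\mathcal P_H^{-1}$ are $1$, repeated $m$ times, and*

$$
\theta^\pm(t)=\frac{3(1+t)\pm\sqrt{1+18t+t^2}}{4\chi(t)}\in\Big[\frac{1+t}{6\chi(t)},\frac{3(1+t)}{2\chi(t)}\Big],\qquad t=\tau\mu_1,\dots,\tau\mu_m .
$$

*For every polynomial $R$ and every $\mathbf r$,*

$$
\|R(\mathcal A\mathcal P_H^{-1})\mathbf r\|_*\le C\max_\theta|R(\theta)|\,\|\mathbf r\|_*,\qquad
\|\mathcal A^{-1}\mathbf r\|_\beta\le C\|\mathbf r\|_*, \tag{4}
$$

*where $\theta$ runs over these eigenvalues and $C$ is absolute.*

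*Proof.* Let $v$ belong to an $M$-orthonormal eigenbasis of $T$, with eigenvalue $t$. Use the coordinates

$$
\mathbf x=(\tau^{-1}x_1v;\ x_2v;\ \tau x_3v),\qquad \mathbf r=(\tau y_1Mv;\ y_2Mv;\ \tau^{-1}y_3Mv).
$$

Both norms become Euclidean, and different eigenvectors decouple. The matrices $\mathcal A$ and $\mathcal P_H$ act as $U^T\operatorname{diag}(1,Z)U$ and $U^T\operatorname{diag}(1,\chi(t)B)U$, where

$$
U=\begin{pmatrix}1&0&-1\\0&1&0\\0&0&1\end{pmatrix},\qquad
Z=\begin{pmatrix}1&t\\t&-1\end{pmatrix},\qquad
B=\begin{pmatrix}3&1\\2&0\end{pmatrix}.
$$

Hence $\mathcal A\mathcal P_H^{-1}$ acts as $U^T\operatorname{diag}(1,ZB^{-1}/\chi(t))U^{-T}$. The matrix $ZB^{-1}$ has trace $\frac32(1+t)$ and determinant $\frac12(1+t^2)$, which gives $\theta^\pm$. The enclosure follows from $(1+t)^2\le1+18t+t^2\le5(1+t)^2$.

The norm of $ZB^{-1}$ is $O(1+t)$, and its eigenvalues differ by at least $(1+t)/2$. Its spectral projectors are therefore bounded uniformly in $t$, which proves the first inequality in (4). The second follows from $\|Z^{-1}\|_2\le1$. ∎

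For $H=K$ the spectrum is real and positive, and the ratio of its extreme points is $O(\beta^{-1/2})$ as $\beta\to0$. The corresponding bound for $\mathcal P_{MS}$ in [17] is $O(\beta^{-1})$.

**Theorem 2.** *Let $\varepsilon\le1/2$. Apply unrestarted GMRES to (1) in the norm $\|\cdot\|_*$, with right preconditioner $\mathcal P_H$ and zero initial guess. The residual and the error are at most $\varepsilon\|\mathbf g\|_*$ after at most*

$$
\begin{array}{ll}
C\big((\omega\ell)^{d/(d+1)}+\ell\big)\ \text{steps}&\text{if }H=K,\\[1mm]
C\big(1+(\omega h)^{-1}\big)\ell\ \text{steps}&\text{if }H=\tau^{-1}M,\\[1mm]
C\max\{\sqrt\sigma/\omega,\ \omega/\sqrt\sigma\}\,\ell\ \text{steps}&\text{if }H=K+\sigma M,\ \sigma>0 .
\end{array}
$$

*Proof.* By (4), it suffices to find $R$ with $R(0)=1$ and $|R|\le c\varepsilon$ on the spectrum. On a positive interval with endpoint ratio $\kappa$, a scaled Chebyshev polynomial of degree $O(\sqrt\kappa\,\ell)$ does this.

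For $H=\tau^{-1}M$, (3) gives $\kappa\le C(1+(\omega h)^{-2})$. For $H=K+\sigma M$, the quotient $(1+t)/(t+\tau\sigma)$ lies between $1$ and $\omega^2/\sigma$. This proves the last two bounds.

Let $H=K$ and let $q\ge1$ be an integer. All eigenvalues are at least $1/6$, and by (3) at most $2q$ of them exceed $\Theta=C(1+\omega^2q^{-2/d})$. Multiply the Chebyshev polynomial for $[1/6,\Theta]$ by $1-z/\theta$ for each eigenvalue $\theta>\Theta$. These factors have modulus at most one on $[0,\Theta]$. The degree of the product is at most $2q+C(1+\omega q^{-1/d})\ell$. Take $q=\lceil(\omega\ell)^{d/(d+1)}\rceil$. ∎

By quasi-uniformity, $h^{d/2}\|\mathbf r\|_*$ is uniformly equivalent to the Euclidean norm of $(r_1/\tau;r_2;\tau r_3)$. So Theorem 2 also holds for standard GMRES once the block rows of $\mathcal A$, $\mathcal P_H$ and $\mathbf g$ are scaled in this way.

## 3 Optimality of the new preconditioner

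We distinguish *coefficient vectors*, such as $\mathbf f,\mathbf u,\lambda$, from *load vectors*, such as $\mathbf b,\mathbf d$ and the blocks of a residual.

**Definition.** An *$S$-method* starts from $\mathbf b$ and $\mathbf d$. At no cost it may form linear combinations of vectors of the same kind, apply $M$ to a coefficient vector, and apply $M^{-1}$ to a load vector. At unit cost it may apply $K$ to a coefficient vector, or $(K+\sigma M)^{-1}$ with $\sigma\in S$ to a load vector. It returns three coefficient vectors $\tilde{\mathbf x}=(\tilde{\mathbf f};\tilde{\mathbf u};\tilde\lambda)$. The scalars and the choice of operations may depend arbitrarily on $M,K,\beta$ and $\mathbf g$.

Let $N=N(S,h,\beta,\varepsilon)$ be the least $k$ such that, for every $\mathbf b$ and $\mathbf d$, some $S$-method of cost at most $k$ achieves $\|\mathbf x-\tilde{\mathbf x}\|_\beta\le\varepsilon\|\mathbf g\|_*$.

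A Krylov method with zero initial guess and one of the preconditioners $\mathcal P_D$, $\mathcal P_{BCD}$, $\mathcal P_{MS}$ is a $\{0\}$-method of bounded cost per step. Flexible and nested combinations of such preconditioners are also $\{0\}$-methods.

The lower bounds rest on a sampling inequality. Like Greenbaum's formula for the worst-case error of conjugate gradients [13], it starts from Lagrange interpolation. We choose reference nodes whose Lagrange weights decay like a Gaussian. This decay pays for moving the nodes to true eigenvalues, even tightly clustered ones, and later for the poles created by the solves.

Let $n\ge8$ be an integer, $1\le Y\le n$ and $a=Y/n$. For $|j|\le n$ define

$$
\xi_j=\exp\big(2\operatorname{arsinh}(aj/2)\big),\qquad J_j=|j|+a^{-1}+\sqrt n .
$$

Then $\xi_{-j}=1/\xi_j$ and $\sqrt{\xi_j}-1/\sqrt{\xi_j}=aj$. Moreover,

$$
\xi_j+\xi_j^{-1}=2+a^2j^2,\qquad a|j|\le\sqrt{\xi_{|j|}}\le1+a|j|,\qquad
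\Big|\log\frac{\xi_j}{\xi_s}\Big|\ge\frac{2|j-s|}{2/a+\max(|j|,|s|)} . \tag{5}
$$

For $j\ne s$ the last bound is at least $2/(3n)$. We call positive numbers $t_{-n},\dots,t_n$ *admissible* if, for some $\rho>0$ and $0<\eta\le1$,

$$
\Big|\log\frac{t_j}{\xi_j}\Big|\le\frac{\rho J_j}{n},\qquad
\Big|\log\frac{t_j}{t_s}\Big|\ge\eta\quad(j\ne s),\qquad
\rho\log\frac n\eta\le c_0 . \tag{6}
$$

The absolute constant $c_0\le1/10$ is fixed in the next proof. Since $J_j\le3n$, admissible nodes satisfy $|\log(t_j/\xi_j)|\le0.15$. In particular, $t_j+1/t_j$ is within a factor $2$ of $2+a^2j^2$.

**Lemma 2.** *If the $t_j$ are admissible, then every Laurent polynomial $F(t)=\sum_{|\nu|\le n/2}F_\nu t^\nu$ satisfies*

$$
|F(\mathrm i)|\le e^{C/a}\sum_{|j|\le n}\frac{e^{-j^2/(4n)}}{(1+|j|)^4}\,|F(t_j)|,
$$

*where $\mathrm i=\sqrt{-1}$ and $C$ is absolute.*

*Proof.* Put $D(z,t)=|z-t|/\sqrt{|z|t}$. For $t,t'>0$,

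$$
D(\mathrm i,t)=\sqrt{t+1/t},\qquad D(t,t')=2\sinh\big(\tfrac12|\log(t/t')|\big).
$$

If $G$ is a Laurent polynomial with exponents in $[-n,n]$, Lagrange interpolation of $t^nG(t)$ gives

$$
|G(\mathrm i)|\le\sum_j\Lambda_j|G(t_j)|,\qquad \Lambda_j=\prod_{s\ne j}\frac{D(\mathrm i,t_s)}{D(t_j,t_s)} . \tag{7}
$$

*Step 1: the reference nodes.* Let $\Lambda_j^0$ be the value of $\Lambda_j$ when $t_s=\xi_s$ for all $s$. We have

$$
D(\xi_j,\xi_s)D(\xi_j,\xi_{-s})=a^2|j^2-s^2|,\qquad D(\xi_j,1)=a|j|,\qquad D(\xi_j,\xi_{-j})\ge2a|j| .
$$

So the denominator of $\Lambda_j^0$ is at least $a^{2n}(n+j)!\,(n-j)!$. By the product formula for $\sinh$, the numerator is at most

$$
\prod_{s=1}^n(2+a^2s^2)\le a^{2n}(n!)^2e^{\sqrt2\pi/a}.
$$

Therefore

$$
\Lambda_j^0\le e^{5/a}\prod_{s=1}^{|j|}\Big(1-\frac{2s-1}{n+s}\Big)\le e^{5/a-j^2/(2n)} . \tag{8}
$$

*Step 2: distant nodes.* Fix $j$ and write $J=J_j$. For $s>4J$, the factors of $\Lambda_j$ with indices $s$ and $-s$ have the product

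$$
\frac{(1+t_s^{-2})^{1/2}(1+t_{-s}^2)^{1/2}}{(1-t_j/t_s)(1-t_{-s}/t_j)} .
$$

By (5), $\xi_j^{\pm1}\le2a^2J^2$ and $\xi_s\ge a^2s^2$. So at the reference nodes each of $t_s^{-2}$, $t_{-s}^2$, $t_j/t_s$, $t_{-s}/t_j$ is at most $2J^2/s^2\le1/8$.

Since $J_s\le2s$, passing to the actual nodes changes the logarithm of each of these four quantities by at most $4\rho s/n$, and leaves each quantity below $1/4$. The logarithm of the displayed product thus changes by $O(\rho J^2/(sn))$. The sum over $s$ is $O(\rho J^2n^{-1}\log n)$.

*Step 3: nearby nodes.* For $|s|\le4J$, which includes $s=j$, we have $|\log(t_s/\xi_s)|\le\delta:=5\rho J/n$. The function $\log D(\mathrm i,t)$ is Lipschitz in $\log t$, so the numerators contribute $O(J\delta)$ to the change of $\log\Lambda_j$.

For the denominators, (5) gives $|\log(\xi_j/\xi_s)|\ge|j-s|/(3J)$. Suppose $|j-s|>12J\delta$. This distance changes by at most $2\delta$, so it stays above $|j-s|/(6J)$. The derivative of $\log\sinh(x/2)$ is at most $\frac12+\frac1x$. Hence $\log D(t_j,t_s)$ changes by at most $\delta(1+12J/|j-s|)$. These changes sum to $O(J\delta\log n)$.

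At most $24J\delta$ indices $s\ne j$ remain. For each of them, $D(t_j,t_s)\ge\eta$ and $D(\xi_j,\xi_s)\le\xi_n\le4n^2$. Together they increase $\log\Lambda_j$ by at most $24J\delta\log(4n^2/\eta)$.

Since $an\ge1$, we have $J^2/n\le3(j^2/n+1/a+1)$. Steps 2 and 3 now give

$$
\log\frac{\Lambda_j}{\Lambda_j^0}\le C\rho\,\frac{J^2}{n}\log\frac n\eta\le3Cc_0\Big(\frac{j^2}n+\frac2a\Big).
$$

Fix $c_0$ so that $3Cc_0\le1/4$. By (8),

$$
\Lambda_j\le e^{6/a-j^2/(4n)} . \tag{9}
$$

*Step 4: damping.* Let $\nu=\lfloor n/4\rfloor+1$, and let $\Phi$ be the polynomial of degree $\nu-1$ defined by

$$
\Phi(\sin^2\vartheta)=\Big(\frac{\sin\nu\vartheta}{\nu\sin\vartheta}\Big)^2 .
$$

Then $0\le\Phi(x)\le\min\{1,1/(\nu^2x)\}$ on $[0,1]$. Also $\Phi\ge1$ on $(-\infty,0]$, because $\Phi(0)=1$ and all its zeros are positive.

Put $x(t)=(t+1/t-2)/(4Y^2)$. Then $x(\mathrm i)<0$ and $x(t_j)\in[0,1]$. Since $Y\le4\nu$,

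$$
\Phi(x(t_j))\le\frac{C}{t_j+1/t_j}\le\frac{C}{a^2(1+|j|)^2}.
$$

Apply (7) and (9) to $G(t)=F(t)\Phi(x(t))^2$, and absorb the factor $Ca^{-4}$ into $e^{C/a}$. ∎

**Lemma 3.** *Let $k\ge1$, $n=8k$ and $1\le Y\le\min\{n,\Gamma_S\}$. Suppose that $T$ has admissible eigenvalues $t_{-n},\dots,t_n$. Then there is one right-hand side, with $\mathbf d=0$, on which every $S$-method of cost at most $k$ has*

$$
\|\mathbf x-\tilde{\mathbf x}\|_\beta\ge e^{-Cn/Y}\|\mathbf g\|_* .
$$

*Proof.* Let $v_j$ be corresponding $M$-orthonormal eigenvectors. Put

$$
v=\sum_j\frac{v_j}{1+|j|},\qquad \mathbf b=Mv .
$$

Then $\|\mathbf g\|_*=\|v\|_M\in[1,2]$. The solution of (1) has $\mathbf u=(I+T^2)^{-1}v$ and $\tau\mathbf f=T\mathbf u$, so

$$
\mathbf u-\mathrm i\tau\mathbf f=(I+\mathrm iT)^{-1}v .
$$

Let $\sigma_\nu$ be the shifts of the solves that the method performs, listed with repetition. Put $\alpha_\nu=\tau\sigma_\nu$ and $Q(t)=\prod_\nu(t+\alpha_\nu)$. By induction on the operations, every coefficient vector, and $M^{-1}$ times every load vector, has the form $p(T)Q(T)^{-1}v$ with $\deg p\le k$. Hence, for some complex polynomial $p$ of degree at most $k$,

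$$
(\mathbf u-\tilde{\mathbf u})-\mathrm i\tau(\mathbf f-\tilde{\mathbf f})=E(T)v,\qquad
E(t)=\frac1{1+\mathrm it}-\frac{p(t)}{Q(t)} .
$$

Define

$$
W(t)=\prod_{\alpha_\nu\ge1}\Big(1+\frac t{\alpha_\nu}\Big)\prod_{\alpha_\nu<1}\Big(1+\frac{\alpha_\nu}t\Big),\qquad
F(t)=(1+\mathrm it)W(t)E(t).
$$

The quotient $W/Q$ is a constant times $t^{-k'}$ with $0\le k'\le k$. So $F$ is a Laurent polynomial with exponents in $[-k,k+1]$, and $|F(\mathrm i)|=|W(\mathrm i)|\ge1$.

Since $Y\le\Gamma_S$, each $\alpha_\nu$ is at least $Y^2$ or at most $Y^{-2}$. Therefore

$$
W(t_j)\le\exp\frac{2k(2+a^2j^2)}{Y^2}\le\exp\Big(\frac1a+\frac{j^2}{4n}\Big).
$$

Also $|1+\mathrm it_j|\le5(1+|j|)^2$. Lemma 2 and the Cauchy–Schwarz inequality give

$$
1\le e^{C/a}\sum_j\frac{|E(t_j)|}{(1+|j|)^2}\le e^{C/a}\,\|v\|_M\,\|E(T)v\|_M . \tag{10}
$$

The claim follows because $\|E(T)v\|_M\le\sqrt2\,\|\mathbf x-\tilde{\mathbf x}\|_\beta$ and $1/a=n/Y\ge1$. ∎

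It remains to find admissible eigenvalues. Weyl's law alone does not provide them, because a multiple eigenvalue supplies only one node, and multiplicities are unbounded for the Laplacian on the square and the cube. The next proof uses the discretization error to split them.

**Lemma 4.** *For the model problem there is $C_1\ge1$ such that the following holds for all small $h$. Let $1\le n\le h^{-0.45}$, and let numbers $r_j\in[C_1n^{1/d},2/h]$ satisfy $|\log(r_j/r_s)|\ge1/(3n)$ for $j\ne s$. Then $L$ has eigenvalues $\hat\mu_j$ with*

$$
|\log(\hat\mu_j/r_j^2)|\le C/r_j,\qquad |\log(\hat\mu_j/\hat\mu_s)|\ge h^7\quad(j\ne s).
$$

*Proof.* The eigenvalues of $L$ are

$$
\mu(\mathbf z)=h^{-2}\sum_{\nu=1}^d\phi(\pi hz_\nu)^2,\qquad
\phi(x)=\frac{\sqrt{12}\,\sin(x/2)}{\sqrt{2+\cos x}},
$$

for integers $1\le z_\nu<1/h$. Put $p_s=\sum_\nu z_\nu^{2s}$. From $\phi(x)^2=x^2+x^4/12+x^6/360+O(x^8)$ we get

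$$
\mu(\mathbf z)=\pi^2p_1+\frac{\pi^4h^2}{12}p_2+\frac{\pi^6h^4}{360}p_3+O(h^6|\mathbf z|^8). \tag{11}
$$

We claim that, for a suitable constant $\kappa$, the interval $[r^2,(r+\kappa)^2]$ contains eigenvalues with mutual distances at least $h^4$, in number at least

$$
\text{(i) } 1\ \text{ if }1\le r\le2/h,\qquad
\text{(ii) } cr^{0.9}\ \text{ if }1\le r\le h^{-0.49},\qquad
\text{(iii) } cr^{d-1}\ \text{ if }1\le r\le h^{-0.24}.
$$

For (i), let $\mathbf z=(z,1,\dots,1)$. Since $\phi$ is Lipschitz and $\phi(\pi)>3$, the numbers $\sqrt{\mu(\mathbf z)}$ run from $O(1)$ to more than $3/h$ in steps of size $O(1)$.

For (ii) and (iii), take the positive lattice points with $r+1\le\pi|\mathbf z|\le r+2+\pi\sqrt d$. There are at least $cr^{d-1}$ of them, as one sees by rounding up the coordinates of the real points with $r+1\le\pi|\mathbf z|\le r+2$. If $r\le h^{-0.49}$, then (11) gives $\mu(\mathbf z)=\pi^2p_1+o(1)$. So these eigenvalues lie in the required interval, and different values of $p_1$ give eigenvalues at distance at least $1$.

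By the divisor bound, an integer of size $O(r^2)$ has $O(r^{0.1})$ representations as a sum of two squares. It therefore has $O(r^{d-1.9})$ representations as a sum of $d$ squares. This proves (ii).

If $r\le h^{-0.24}$, then $h^2|\mathbf z|^8=o(1)$. By Newton's identities, the integers $p_1,p_2,p_3$ determine $\mathbf z$ up to a permutation. Take two points that are not permutations of each other, and consider the first $p_s$ in which they differ. Since $\pi^6/360>1$, (11) shows that their eigenvalues differ by at least $h^4$. This proves (iii).

Now divide $[C_1n^{1/d},\infty)$ into cells $[r,r+\kappa+1)$. A cell contains at most $1+3n(\kappa+1)/r$ of the $r_j$. If $r>3n(\kappa+1)$, it contains at most one, and (i) applies. Otherwise $r\le h^{-0.49}$, and the cell contains at most $6n(\kappa+1)/r$ of them. There are two cases.

- If $r\le h^{-0.24}$, this number is below the bound in (iii) for large $C_1$, because $n\le(r/C_1)^d$.
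- If $r>h^{-0.24}$, it is below the bound in (ii) for small $h$, because $n/r^{1.9}\le h^{0.006}$.

So the $r_j$ in each cell can be assigned $h^4$-separated eigenvalues in $[r^2,(r+\kappa)^2]$. Eigenvalues assigned to different cells differ by at least $1$. Both assertions follow, the second because $\mu_m\le Ch^{-2}$. ∎

We can now prove the main result.

**Theorem 3.** *For the model problem there are positive constants $c,C,\varepsilon_0$, depending only on $d$, with the following property. Let $\gamma>0$, $h\le h_0(\gamma)$, and*

$$
h^4\le\beta\le h^\gamma,\qquad \exp(-\log^2h)\le\varepsilon\le\varepsilon_0 .
$$

*Then, for every $S\subset[0,\infty)$ containing $0$,*

$$
cN_*\le N(S,h,\beta,\varepsilon)\le CN_*,
$$

*with $N_*$ as in (2). The upper bound is attained by GMRES with $\mathcal P_H$, where $H$ is $K$, $\tau^{-1}M$ or a suitable $K+\sigma M$, according to which term of (2) is smallest.*

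*Proof.* We have $ch^{-\gamma/4}\le\omega\le1/h$, and $\ell\le\omega$ for small $h$. The upper bound thus follows from Lemma 1 and Theorem 2.

For the lower bound put $k=\max\{N,1\}$. We may assume $k\le N_*$. Define

$$
n=8k,\qquad \Gamma=\min\Big\{\Gamma_S,\frac1{\omega h}\Big\},\qquad
Y=\min\Big\{n,\ \Gamma,\ \frac{\omega}{2C_1n^{1/d}}\Big\}.
$$

Since $\min\{\omega^{d/(d+1)},1/(\omega h)\}\le h^{-d/(2d+1)}$, we have $n\le8\ell h^{-3/7}\le h^{-0.45}$. Since $n^{1/d}\le C(\omega\ell)^{1/(d+1)}=o(\omega)$, we have $Y\ge1$. Also $Y\le\min\{n,\omega n^{-1/d}\}\le\omega^{3/4}$.

Let $r_j=\omega\sqrt{\xi_j}$. By (5),

$$
C_1n^{1/d}\le\frac\omega{2Y}\le r_j\le2\omega Y\le\frac2h,\qquad
\Big|\log\frac{r_j}{r_s}\Big|\ge\frac1{3n}\quad(j\ne s),
$$

and

$$
\frac1{r_j}\le\frac{1+a|j|}\omega\le\frac Y\omega\,\frac{J_j}n . \tag{12}
$$

Take $\hat\mu_j$ from Lemma 4 and put $t_j=\tau\hat\mu_j$. As $\tau r_j^2=\xi_j$, the first two conditions in (6) hold with $\rho=C\omega^{-1/4}\le Ch^{\gamma/16}$ and $\eta=h^7$. The third holds for $h\le h_0(\gamma)$.

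By the definition of $N$ and Lemma 3,

$$
\ell\le\frac{Cn}Y\le C_2\Big(1+\frac k\Gamma+\frac{k^{1+1/d}}\omega\Big).
$$

Choose $\varepsilon_0$ with $\log(1/\varepsilon_0)>3C_2$. Then $k\ne1$, so $k=N$. Moreover, one of the last two terms in the parentheses is at least $\ell/(3C_2)$. Hence $N\ge cN_*$. ∎

For $S=\{0\}$ and fixed $\varepsilon$, Theorem 3 gives

$$
N\asymp\min\{\beta^{-1/6},\ \beta^{1/4}h^{-1}\}\quad(d=2),\qquad
N\asymp\min\{\beta^{-3/16},\ \beta^{1/4}h^{-1}\}\quad(d=3).
$$

It also determines what can be gained by factorizing several matrices before $\beta$ is known.

**Corollary 1.** *Fix an integer $q\ge0$ and $\varepsilon\le\varepsilon_0$. For the model problem, as $h\to0$,*

$$
\min_{S}\ \max_{h^4\le\beta\le1}N(S,h,\beta,\varepsilon)\asymp h^{-1/(2q+2+1/d)},
$$

*where $S$ consists of $0$ and at most $q$ positive shifts. The implied constants may depend on $q$ and $\varepsilon$.*

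*Proof.* Let $k_0$ denote the right-hand side. For the upper bound take $\sqrt{\sigma_\nu}=k_0^{2\nu+1/d}$, $1\le\nu\le q$. Every $\omega$ is at most $k_0^{1+1/d}$, or within a factor $k_0$ of some $\sqrt{\sigma_\nu}$, or at least $1/(hk_0)$. In each case Theorem 2 gives cost $O(k_0)$.

Conversely, suppose the maximum for some $S$ is $k\le k_0$. For $\omega\in[Ck_0^{1+1/d},1/(2h)]$ with $C$ large, Theorem 3 forces $\min\{\Gamma_S,1/(\omega h)\}=O(k)$. This interval has endpoint ratio $ck_0^{2q+1}$. It is therefore covered by $q$ intervals of ratio $O(k^2)$ and one of ratio $O(k)$. Hence $k\ge ck_0$. ∎

With $M$ and $K$ alone, the best possible worst-case cost on the unit square is thus of order $h^{-2/5}$. We turn to other domains and meshes.

**Theorem 4.** *Let $\Omega$ be a convex polygon or polyhedron, discretized as in Section 1.*

*(a) There are $c,\beta_0,\varepsilon_0>0$ such that, for $h^2\le\beta\le\beta_0$ and $\varepsilon\le\varepsilon_0$,*

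$$
N\ge\big\lfloor c\min\{\Gamma_S,\ (\omega/\log\omega)^{1/2}\}\big\rfloor .
$$

*(b) Suppose that $\mu_{j+1}-\mu_j\ge h^A$ for all $j$, with $A>0$ fixed. Then Theorem 3 holds in the range $h^2\le\beta\le h^\gamma$, with constants depending on $\Omega$ and the mesh regularity, and with $h_0$ depending also on $A$.*

*(c) Fix $A'\ge d+2$, and add to the diagonal entries of $K$ independent random numbers, uniform in $[0,h^{A'}]$. With probability $1-O(h)$, the hypothesis and the conclusion of (b) hold for the perturbed matrix, with $A=2A'+3$.*

*Proof.* Let $\mu_j^\infty$ be the Dirichlet eigenvalues of $\Omega$. By Courant's form of Weyl's law [7, Ch. VI], the number of them below $r^2$ is $w r^d+O(r^{d-1}\log r)$, where $w=w(\Omega)>0$.

On a convex domain, the continuous and discrete solution operators differ by $O(h^2)$ in the $L^2$ operator norm [6]. So $|1/\mu_j^\infty-1/\mu_j|\le Ch^2$. Put $\iota(r)=\lceil wr^d\rceil$. For $r_0\le r\le c/h$, with $r_0$ a large constant, we obtain $\iota(r)\le m$ and

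$$
\Big|\log\frac{\mu_{\iota(r)}}{r^2}\Big|\le C\Big(\frac{\log r}r+h^2r^2\Big). \tag{13}
$$

In both (a) and (b) we take $r_j=\omega\sqrt{\xi_j}$ and $t_j=\tau\mu_{\iota(r_j)}$. Note that $\beta\ge h^2$ implies $h\le\omega^{-2}$.

(a) Let $k$ be the stated bound, with $c\le1/8$. We may assume $k\ge1$. Take $Y=n=8k$. Then $\omega/(2n)\le r_j\le2\omega n$, so (13) applies for small $\beta_0$ and gives

$$
\Big|\log\frac{t_j}{\xi_j}\Big|\le\frac{Cn\log\omega}\omega\le\frac{C_3c^2}n .
$$

If $c$ is small, (5) shows that (6) holds with $\eta=1/(3n)$ and $\rho=C_3c^2/\sqrt n$. By Lemma 3, cost $k$ leaves a relative error of at least $e^{-C}$. Take $\varepsilon_0$ below this number.

(b) Choose $k,n,Y$ as in the proof of Theorem 3, now with $C_1\ge1$ such that $wC_1^d\ge3$. The numbers $wr_j^d$ then differ by at least $1$, so the indices $\iota(r_j)$ are distinct. By the gap hypothesis we may take $\eta=h^{A+3}$.

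Since $Y\le\omega^{3/4}$, we have $r_j\ge\omega^{1/4}/2$ and $h\omega Y\le h^{1/8}$, so (13) applies. Furthermore,

$$
h^2r_j^2\le h^2\omega^2(1+a|j|)^2\le2(h\omega Y)^2J_j/n .
$$

With (12), this gives (6) for small $h$, with $\rho=C(\omega^{-1/4}|\log h|+h^{1/4})$. The rest of the proof of Theorem 3 is unchanged.

(c) Let $K'$ be the perturbed matrix. Each $\mu_j$ increases by at most $Ch^{A'-d}\le Ch^2$, so (3) and (13) persist. Only the gap hypothesis needs proof.

We use Minami's estimate [16, 12]. It says that if independent, identically distributed variables with density at most $b$ are added to the diagonal of a fixed symmetric $m\times m$ matrix, then $[-s,s]$ contains two or more eigenvalues with probability at most $C(mbs)^2$.

Let $\delta=h^{2A'+3}$. If two eigenvalues of $M^{-1}K'$ are closer than $\delta$, both lie within $\delta$ of one of $O(h^{-2}/\delta)$ points $z\in\delta\mathbb Z$. On the span of their eigenvectors, $\|(K'-zM)x\|_2\le\delta\|M\|_2\|x\|_2$. So $K'-zM$ has two eigenvalues of modulus at most $\delta\|M\|_2$. Since $m\|M\|_2\le C$, the total probability is at most $Ch^{-2}\delta^{-1}(h^{-A'}\delta)^2=Ch$. ∎

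**Remark 1.** At high accuracy the difficult data are not exceptional. Let $\mathbf d=0$ and $\mathbf b=Mv$, where every coefficient of $v$ in some $M$-orthonormal eigenbasis has modulus at least $\sqrt\varepsilon\,\|v\|_M$. The first inequality in (10) bounds the relative error below by $\sqrt\varepsilon\,e^{-Cn/Y}$. After adjusting $c$ and $\varepsilon_0$, the lower bound of Theorem 3 therefore holds for each such $v$.

## 4 Comparison with the preconditioner $\mathcal P_{MS}$

Theorem 3 shows that $\mathcal P_{MS}$ is not robust. The next result shows that it also misses the optimal order by a power of $\beta$.

**Theorem 5.** *Consider the model problem with $h\le\beta\le h^\gamma$ and $h\le h_0(\gamma)$. There is a right-hand side such that, for $k\le c\beta^{-d/(2d+4)}$, every $\tilde{\mathbf x}$ in the $k$th Krylov space of $\mathcal P_{MS}^{-1}\mathcal A$ and $\mathcal P_{MS}^{-1}\mathbf g$ satisfies $\|\mathbf x-\tilde{\mathbf x}\|_\beta\ge c\|\mathbf g\|_*$.*

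*Proof.* The error is $R(\mathcal P_{MS}^{-1}\mathcal A)\mathbf x$, where $\deg R\le k$ and $R(0)=1$. For $\mathbf y=(y_1;y_2;y_3)$ put

$$
\Psi\mathbf y=y_2+L^{-1}(y_3-2\beta y_1).
$$

Then $\|\Psi\mathbf y\|_M\le C\|\mathbf y\|_\beta$. Direct multiplication gives

$$
(\mathcal A-\mathcal P_{MS})\mathbf y=(-K\Psi\mathbf y;0;0),\qquad
\mathcal P_{MS}^{-1}(Kw;0;0)=(Lw;\ w;\ -L^{-1}w).
$$

Hence $\Psi\mathcal P_{MS}^{-1}\mathcal A=(2\beta I+L^{-2})\Psi$. For $\mathbf d=0$ and $\mathbf b=Mv$ it follows that

$$
\Psi(\mathbf x-\tilde{\mathbf x})=R(2\beta I+L^{-2})(I+T^2)^{-1}v . \tag{14}
$$

It suffices to treat $k=\lfloor c\,\omega^{2d/(d+2)}\rfloor$ with $c$ small. Take $Y=n=8k$, so that $a=1$ and $n\le\omega^{6/5}\le h^{-0.3}$. The numbers $r_j=\omega(\sqrt2/j)^{1/2}$, $1\le j\le n$, satisfy the hypotheses of Lemma 4. With the resulting eigenvalues $\hat\mu_j$, put

$$
\zeta_j=\sqrt2\,\omega^2/\hat\mu_j,\qquad t_0=1,\qquad t_{\pm j}=\exp\big(\pm2\operatorname{arsinh}(\zeta_j/2)\big).
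$$

Then $|\log(\zeta_j/j)|\le C\sqrt j/\omega$. For $\zeta\ge1/2$, the derivative of $2\operatorname{arsinh}(\zeta/2)$ with respect to $\log\zeta$ lies in $[1/3,2]$. Also $J_j\ge2\sqrt j\,n^{1/4}$. So the $t_j$ are admissible for small $h$, with $\eta=h^7/3$ and $\rho=Cn^{3/4}/\omega\le C\omega^{-1/10}$.

Apply Lemma 2 to $F(t)=(1-z)R(2\beta z)$, where $z=(t+1/t)/2$. We have $F(\mathrm i)=1$ and $F(t_0)=0$. At $t_{\pm j}$ we have $2\beta z=2\beta+\hat\mu_j^{-2}$ and $|1-z|\le Cj^2$. Therefore

$$
1\le C\sum_{j=1}^nj^{-2}\,\big|R(2\beta+\hat\mu_j^{-2})\big| .
$$

Take $v=\sum_jv_j/j$, where the $v_j$ are $M$-orthonormal eigenvectors for the $\hat\mu_j$. Since $\tau\hat\mu_j=\sqrt2/\zeta_j\le3$, the claim follows from (14) and the Cauchy–Schwarz inequality. ∎

In this range and at a small fixed tolerance, the worst-case iteration counts compare as follows.

| | $d=2$ | $d=3$ |
|---|---|---|
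| $\mathcal P_{MS}$ (Theorem 5) | at least $c\beta^{-1/4}$ | at least $c\beta^{-3/10}$ |
| $\mathcal P_H$ with $H=K$ (Theorem 3) | $\asymp\beta^{-1/6}$ | $\asymp\beta^{-3/16}$ |

These bounds do not contradict the small counts reported in [17], where the iteration is stopped on the residual of the unscaled system (1). The vector $\mathbf x_1=\mathcal P_{MS}^{-1}\mathbf g$ satisfies

$$
\mathbf x_1=(-M^{-1}\mathbf d;\ 0;\ K^{-1}\mathbf b),\qquad
\mathbf g-\mathcal A\mathbf x_1=(2\beta\mathbf d+MK^{-1}\mathbf b;\ 0;\ 0).
$$

In the test problem of [17], $\|\mathbf d\|_2\asymp h^{-1/2}$, $\|\mathbf b\|_2=O(h)$ and $\|MK^{-1}\|_2=O(1)$. The relative Euclidean residual of $\mathbf x_1$ is thus at most $2\beta+O(h^{3/2})$, although its state component is zero. For small $\beta$ and $h$, that stopping test does not control the error.

## 5 Conclusion

For the model Poisson control problem with $h^4\le\beta\le h^\gamma$, and tolerances as in Theorem 3, we have determined up to constants the least cost of a method built from $M$, $K$ and a prescribed set of shifted solvers. The preconditioner $\mathcal P_H$ attains this cost. In particular, a shift of order $\beta^{-1/2}$ is necessary for robustness within this class. For small $\beta\ge h^2$, that necessity holds on every convex polygon and polyhedron without any gap hypothesis.

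The results are asymptotic and assume exact arithmetic, and we have not run numerical experiments. Whether the gap hypothesis can be removed from Theorem 4(b) remains open.

## References

[1] O. Axelsson, G. Lindskog, On the rate of convergence of the preconditioned conjugate gradient method, *Numer. Math.* 48 (1986) 499–523.

[2] Z.-Z. Bai, Block preconditioners for elliptic PDE-constrained optimization problems, *Computing* 91 (2011) 379–395.

[3] B. Beckermann, S. Güttel, Superlinear convergence of the rational Arnoldi method for the approximation of matrix functions, *Numer. Math.* 121 (2012) 205–236.

[4] B. Beckermann, T. Helart, On the sharpness of the weighted Bernstein–Walsh inequality, with applications to the superlinear convergence of conjugate gradients, arXiv:1707.07871.

[5] B. Beckermann, A. B. J. Kuijlaars, Superlinear convergence of conjugate gradients, *SIAM J. Numer. Anal.* 39 (2001) 300–329.

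[6] P. G. Ciarlet, *The Finite Element Method for Elliptic Problems*, North-Holland, 1978.

[7] R. Courant, D. Hilbert, *Methods of Mathematical Physics*, Vol. I, Interscience, 1953.

[8] M. Dereziński, E. N. Epperly, R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.

[9] H. C. Elman, D. J. Silvester, A. J. Wathen, *Finite Elements and Fast Iterative Solvers*, 2nd ed., Oxford University Press, 2014.

[10] F. Francesconi, J. Karátson, B. Lados, J. Rowlett, Geometry-dependent convergence bounds for Krylov methods via Laplace eigenvalues, arXiv:2610.14946.

[11] R. Freund, On conjugate gradient type methods and polynomial preconditioners for a class of complex non-Hermitian matrices, *Numer. Math.* 57 (1990) 285–312.

[12] G. M. Graf, A. Vaghi, A remark on an estimate by Minami, arXiv:math-ph/0604033.

[13] A. Greenbaum, Comparison of splittings used with the conjugate gradient algorithm, *Numer. Math.* 33 (1979) 181–193.

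[14] Y.-F. Ke, C.-F. Ma, Some preconditioners for elliptic PDE-constrained optimization problems, *Comput. Math. Appl.* 75 (2018) 2795–2813.

[15] U. Langer, R. Löscher, O. Steinbach, H. Yang, Robust finite element discretization and solvers for distributed elliptic optimal control problems, arXiv:2207.04664.

[16] N. Minami, Local fluctuation of the spectrum of a multidimensional Anderson tight binding model, *Comm. Math. Phys.* 177 (1996) 709–725.

[17] H. Mirchi, D. K. Salkuyeh, A new preconditioner for elliptic PDE-constrained optimization problems, arXiv:1911.05807.

[19] A. S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity* 8 (1992) 153–175.

[20] A. S. Nemirovskii, B. T. Polyak, Iterative methods for solving linear ill-posed problems under precise information I, II, *Engrg. Cybernetics* 22 (1984).

[21] J. W. Pearson, A. J. Wathen, A new approximation of the Schur complement in preconditioners for PDE-constrained optimization, *Numer. Linear Algebra Appl.* 19 (2012) 816–829.

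[22] T. Rees, H. S. Dollar, A. J. Wathen, Optimal solvers for PDE-constrained optimization, *SIAM J. Sci. Comput.* 32 (2010) 271–298.

[23] T. Rees, M. Stoll, Block-triangular preconditioners for PDE-constrained optimization, *Numer. Linear Algebra Appl.* 17 (2010) 977–996.

[24] J. Schöberl, W. Zulehner, Symmetric indefinite preconditioners for saddle point problems with applications to PDE-constrained optimization problems, *SIAM J. Matrix Anal. Appl.* 29 (2007) 752–773.

[25] O. Shamir, A simple complexity lower bound for solving $Ax=b$, arXiv:2609.10874.

[26] M. Velikanov, D. Yarotsky, Tight convergence rate bounds for optimization under power law spectral conditions, arXiv:2202.00992.

[27] X. Zhang, Y. Huang, On block preconditioners for PDE-constrained optimization problems, *J. Comput. Math.* 32 (2014) 272–283.
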